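\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Large-Penalty ADMM without a Smooth Block:\\ Flat Kinks and the $L_1/L_2$ Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the alternating direction method of multipliers (ADMM), with a fixed penalty $\rho$ and the usual multiplier step, for the sum of two $L$-weakly convex functions. Both may be nonsmooth and both may contain constraints. Suppose that each function is piecewise smooth over finitely many polyhedra and that the sum is bounded below. We prove that the residuals are square summable for every sufficiently large $\rho$. If the sum is semialgebraic, the iterates either tend to infinity or converge to a stationary point, and in the latter case the multipliers converge too. The penalty must exceed a multiple of $LH^2$, where $H$ is a Hoffman constant, and this order cannot be lowered. Without polyhedral structure, but with an $M$-Lipschitz second function, we show that the long-run mean square residual is $O(M^2L/\rho)$, which is also sharp. As an application, we answer for large penalties the convergence question of Rahimi, Wang, Dong, and Lou. From any feasible point and zero multipliers, their three $L_1/L_2$ schemes converge linearly to a stationary point, except that the scheme without a box may escape to infinity.
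\end{abstract}

\section{Introduction}
A scale-invariant way to look for a sparse solution of an underdetermined linear system is to solve
\begin{equation}\label{eq:ratio}
\min_{u\in\R^n}\ \frac{\|u\|_1}{\|u\|_2}\quad\text{s.t.}\quad Au=b .
\end{equation}
Rahimi, Wang, Dong, and Lou \cite{RWDL} designed an ADMM for \eqref{eq:ratio} in which every step has a closed form, with variants for a box constraint and for image gradients. They observed convergence numerically, although the objective oscillates. They also pointed out that the available theory does not apply, and they left the analysis open. Later convergence results for the ratio use a different algorithm \cite{WYRL,ZYP}, an inner loop \cite{WTCNL}, or a least-squares term in place of the constraint \cite{Tao}.

The difficulty is not specific to the ratio. Consider
\begin{equation}\label{eq:P}
\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad x=z ,
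\end{equation}
and write $F=f+g$. Starting from $(z^0,\lambda^0)$, the ADMM computes
\begin{equation}\label{eq:admm}
\left\{\begin{aligned}
x^{k}&=\argmin_x\ f(x)+\ip{\lambda^k}{x}+\tfrac\rho2\|x-z^k\|^2,\\
z^{k+1}&=\argmin_z\ g(z)-\ip{\lambda^k}{z}+\tfrac\rho2\|x^k-z\|^2,\\
\lambda^{k+1}&=\lambda^k+\rho(x^k-z^{k+1}).
\end{aligned}\right.
\end{equation}
The last step raises the augmented Lagrangian by $\|\lambda^{k+1}-\lambda^k\|^2/\rho$. If $g$ has a Lipschitz gradient, then $\lambda^k=\nabla g(z^k)$, and for large $\rho$ this rise is smaller than the decrease made by the first two steps. A smooth block is the basis of the standard nonconvex theory \cite{HLR,LP15,TP,WYZ}, and it is still assumed in recent work on weakly convex problems \cite{MKLA}. There is no such block in \eqref{eq:ratio}. Nor is there one in a nonconvex quadratic program whose equations are placed in $f$ and whose bounds are placed in $g$.

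Results without a smooth block mostly follow one of two routes. The first restores some convexity, through convexity of the sum \cite{GHY}, restricted strong convexity \cite{BS}, or a second-order condition and a start near the solution \cite{XYL}. The second changes the method. The closest work to ours is by Zhang and Luo \cite{ZL20,ZL22}. They treat smooth objectives over polyhedra by means of Hoffman-type error bounds, after adding an averaged proximal center and shortening the multiplier step. Kong and Monteiro \cite{KM} damp the multiplier. For a smooth term plus two convex terms, Yurtsever, Mangalick, and Sra \cite{YMS} obtain approximate stationarity with a step size that shrinks as the number of iterations grows.

In this paper, we analyze \eqref{eq:admm} as it stands, for weakly convex $f$ and $g$ with $F$ bounded below. Our main result is global convergence for large $\rho$, in the sense of Theorem~\ref{thm:main}, when $f$ and $g$ are piecewise smooth over finitely many polyhedra. It needs no constraint qualification, no second-order condition, and no bound on the multipliers. To our knowledge, it is the first such result for the unmodified method.

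The idea is to control the multiplier step by the \emph{change} of the residual $x^k-z^k$ from one iteration to the next. For convex problems the residual is nonincreasing, and its squared norm drops by at least the square of this change \cite{HY}. We show that weak convexity perturbs this inequality only slightly. Next, two faces from a fixed finite family cannot be very close without meeting. A point where the current faces of $f$ and $g$ meet gives the missing bound on the multiplier step. When no such point exists, a summation by parts still gives a sharp bound on the average residual, provided that $g$ is Lipschitz.

Section~\ref{sec:theory} gives a toy example and the general theorems. Section~\ref{sec:schemes} applies them to the schemes of \cite{RWDL} and to other splittings. Section~\ref{sec:cycles} shows how convergence fails when a hypothesis is dropped, and Section~\ref{sec:end} concludes. The general theorems are proved in the Appendix.

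\section{Rationales of a large penalty}\label{sec:theory}
We first look at an example that can be solved by hand. It determines the orders of magnitude in both general theorems.

\subsection{Toy example}\label{sec:toy}
Fix $L,M>0$ and $\rho\ge2L$, and define $\alpha\in(0,\pi/4]$ by $\sin^2\alpha=L/\rho$. In $\R^2$, put $\tau=(\cos\alpha,\sin\alpha)$ and $\nu=(-\sin\alpha,\cos\alpha)$. With $I_S$ denoting the indicator function of a set $S$, let
\[
f(x)=h(x_1)+I_{\{x_2=0\}}(x),\qquad g(z)=M|\ip\nu z| .
\]
Here $h$ is bounded and piecewise quadratic, $h'$ is $L$-Lipschitz, and $h(t)=-Lt^2/2$ for $|t|\le 2M/\rho$. The origin is a strict local minimizer of $F$.

Take $z^k=a_k\tau$ and $\lambda^k=\rho b_k\nu$, and set $T=\tan\alpha\le1$. As long as $|a_k|$ and $|b_k|$ stay at most $M/\rho$, the $z$-step is the projection onto $\R\tau$, and \eqref{eq:admm} reduces to
\[
a_{k+1}=a_k+Tb_k,\qquad b_{k+1}=b_k-Ta_{k+1}.
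\]
This recursion conserves
\[
Q=a_k^2+Ta_kb_k+b_k^2=a_{k+1}^2-Ta_{k+1}b_k+b_k^2 .
\]
If $Q=M^2/(2\rho^2)$, then $a_k^2+b_k^2\le2Q$ shows that the reduction is valid for all $k$. Hence
\begin{equation}\label{eq:toy}
\rho^2\|x^k-z^k\|^2=\rho^2T^2(b_k^2+a_{k+1}^2)\ge\frac{M^2L}{3\rho}\qquad\text{for all }k .
\end{equation}
The iterates circle the minimizer forever, and smaller values of $Q$ give arbitrarily small orbits. Thus a convergence threshold for $\rho$ must depend on the angle between the two lines as well as on $L$.

\subsection{Theoretical properties}
We work in a finite-dimensional Euclidean space and fix $L>0$. A function $f$ is \emph{$L$-weakly convex} if $f+\frac L2\|\cdot\|^2$ is proper, closed, and convex. Its subdifferential has a closed graph. For $\xi\in\partial f(a)$, any $a'$, and (in the second inequality) $\xi'\in\partial f(a')$, we have
\begin{equation}\label{eq:wc}
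f(a')\ge f(a)+\ip\xi{a'-a}-\tfrac L2\|a'-a\|^2,\qquad \ip{\xi'-\xi}{a'-a}\ge-L\|a'-a\|^2 .
\end{equation}
Throughout this section and the Appendix, $f$ and $g$ are $L$-weakly convex, and $F=f+g$ is proper and bounded below. A point $p$ is \emph{stationary} if $0\in\partial F(p)$. Recall that $\partial f+\partial g\subset\partial F$.

The schemes of \cite{RWDL} update the parts of $z$ one after another. To cover them, we allow a relative error in each step.

\begin{definition}\label{def:seq}
Given $(x^k,z^k,\lambda^k)_{k\ge0}$, put $r^k=x^k-z^k$ and $\mu^k=-\lambda^k-\rho r^k$. We call it an \emph{ADMM sequence} if, for all $k\ge0$, we have $\lambda^{k+1}=\lambda^k+\rho(x^k-z^{k+1})$ and
\begin{equation}\label{eq:incl}
\dist(\mu^k,\partial f(x^k))\le L\|r^k\|,\qquad
\dist(\lambda^{k+1},\partial g(z^{k+1}))\le L\|z^{k+1}-z^k\| .
\end{equation}
For $k\ge1$ we set $R_k=(\|r^k\|^2+\|z^k-z^{k-1}\|^2)^{1/2}$.
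\end{definition}

For the exact method \eqref{eq:admm}, both distances in \eqref{eq:incl} vanish. The \emph{residual} $\rho R_k$ measures the violation of the optimality conditions $x=z$, $-\lambda\in\partial f(x)$, $\lambda\in\partial g(z)$.

\begin{definition}
The function $f$ has \emph{flat kinks} if $\dom f$ is a union of finitely many polyhedra, called cells, and on each cell $f$ agrees with a function that has an $L$-Lipschitz gradient on the whole space.
\end{definition}

For a suitable $L$, examples include the $L_1$ norm, anisotropic total variation, the transformed $L_1$ penalty, indicators of polyhedra, and all weakly convex piecewise linear-quadratic functions.

We say that $F$ has \emph{\L ojasiewicz exponent} $\theta\in[\frac12,1)$ at $\bar p\in\dom F$ if, for some $c>0$,
\begin{equation}\label{eq:KL}
\dist(0,\partial F(p))\ge c\,(F(p)-F(\bar p))^\theta
\end{equation}
for all $p\in\dom F$ near $\bar p$ with $F(p)>F(\bar p)$. With flat kinks, $F$ is continuous on its closed domain. It then has some exponent at every point if it is semialgebraic \cite{BDL}, and it has exponent $\frac12$ if it is piecewise linear-quadratic \cite{LP18}.

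\begin{theorem}\label{thm:main}
Let $f$ and $g$ have flat kinks. For every bounded set of starting pairs $(z^0,\lambda^0)$, there is $\rho_0$ such that every ADMM sequence starting in this set with $\rho\ge\rho_0$ has the following properties.
\begin{enumerate}
\item[(i)] $\sum_kR_k^2<\infty$, and every cluster point of $(z^k)$ is stationary. If $F$ has bounded sublevel sets, then $(z^k)$ is bounded.
\item[(ii)] If $F$ has a \L ojasiewicz exponent $\theta$ at a cluster point $\bar p$ of $(z^k)$, then $(x^k,z^k,\lambda^k)\to(\bar p,\bar p,\bar\lambda)$ with $-\bar\lambda\in\partial f(\bar p)$ and $\bar\lambda\in\partial g(\bar p)$. If $\theta=\frac12$, the convergence is R-linear.
\end{enumerate}
\end{theorem}

We now make the threshold quantitative. Let $P_f(x)$ be the intersection of all faces of cells of $f$ that contain $x$, where a cell counts as one of its own faces. Define $P_g(z)$ in the same way. There are constants $\delta>0$ and $H\ge1$ such that
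\begin{equation}\label{eq:H}
x\in\dom f,\ \ z\in\dom g,\ \ \|x-z\|\le\delta\quad\Longrightarrow\quad \dist\big(z,P_f(x)\cap P_g(z)\big)\le H\|x-z\| .
\end{equation}
Indeed, only finitely many pairs of polyhedra occur. Two disjoint polyhedra are at a positive distance, and we take $\delta$ below all these distances. For the intersecting pairs, \eqref{eq:H} is Hoffman's bound \cite{Hof}. Whenever $k\ge1$ and $\|r^k\|\le\delta$, we let $p^k$ be the projection of $z^k$ onto $P_f(x^k)\cap P_g(z^k)$. This point lies in $\dom F$, and $\|p^k-z^k\|\le H\|r^k\|$.

\begin{prop}\label{prop:descent}
There is an absolute constant $C_0$ with the following property. Let $f$ and $g$ have flat kinks, and let $\rho\ge C_0LH^2$. Suppose that an ADMM sequence satisfies, for some $j\ge1$,
\begin{equation}\label{eq:start}
\|r^j\|\le\delta,\qquad \Delta:=F(p^j)-\inf F+\rho H^2R_j^2\le\rho\delta^2/C_0 .
\end{equation}
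Then $\|r^k\|\le\delta$ for all $k\ge j$, and there are numbers $\Psi_k$ such that, for these $k$,
\begin{gather}
\Psi_{k+1}\le\Psi_k-\tfrac{\rho}{80}R_k^2,\label{eq:descent}\\
\tfrac\rho{32}R_k^2\le\Psi_k-F(p^k)\le C_0\rho H^2R_k^2,\qquad \dist(0,\partial F(p^k))\le2\rho R_k .\label{eq:compare}
\end{gather}
\end{prop}

In particular, one of the points $p^j,\dots,p^{j+K-1}$ satisfies $\dist(0,\partial F(p^k))^2\le320C_0\rho\Delta/K$. The objective may oscillate, as observed in \cite{RWDL}, but $F(p^k)$ stays within $C_0\rho H^2R_k^2$ of a decreasing sequence. In the toy example, \eqref{eq:H} holds with $H=1/\sin\alpha$ and every $\delta$, and there $\rho=LH^2$. So the condition $\rho\ge C_0LH^2$ is optimal up to the value of $C_0$.

The next theorem uses no polyhedral structure. It therefore also applies to penalties below $LH^2$.

\begin{theorem}\label{thm:floor}
There is an absolute constant $C$ with the following property. Let $g$ be $M$-Lipschitz and $\rho\ge CL$. Consider an ADMM sequence with $\|\lambda^k\|\le M$ for $k\ge1$, which is automatic for \eqref{eq:admm}. Then, for every $K\ge1$,
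\[
\frac1K\sum_{k=1}^K(\rho R_k)^2\le C\,\frac{M^2L}{\rho}+\frac{C\rho}{K}\Big(F(x^1)-\inf F+\frac{(\rho R_1)^2}{L}\Big).
\]
\end{theorem}

By \eqref{eq:toy}, the term $M^2L/\rho$ cannot be improved for any $\rho\ge2L$. The proofs of the three results are in the Appendix.

\section{Numerical schemes}\label{sec:schemes}

\subsection{The three $L_1/L_2$ schemes}
The models of \cite{RWDL} have the form
\begin{equation}\label{eq:model}
\min_u\ J(u):=\frac{\|Du\|_1}{\|Du\|_2}\quad\text{s.t.}\quad Au=b,\ \ u\in B .
\end{equation}
The \emph{basic} model has $D=I$ and no restriction $B$. The \emph{box} model has $D=I$ and a bounded box $B$. In the \emph{gradient} model, $D$ is the discrete gradient and $B$ is the unit box. Let $n$ be the length of $Du$. We assume that the feasible set is nonempty and that $Du\ne0$ on it. The image of this set under $D$ is a polyhedron, so
\[
\beta:=\min\{\|Du\|_2: Au=b,\ u\in B\}>0 .
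\]

Each scheme has a copy $y$ of $Du$ for the denominator and a copy $w$ for the numerator. Write $z=(y,w,v)$, where $v$ collects any further copies. The splitting is \eqref{eq:P} with
\[
f=I_X,\qquad g(z)=\frac{\|w\|_1}{\|y\|_2}+I_Z(w,v).
\]
In the basic and box models, $v$ is absent, $X=\{(u,u):Au=b\}$, and $Z=B$. In the gradient model, $X=\{(Du,Du,u,Au)\}$ and $Z=\R^n\times B\times\{b\}$. We write the penalty of the $i$th copy as $\omega_i\rho$ with fixed $\omega_i>0$, and we put the weights $\omega_i$ into the inner product.

In this notation, each scheme of \cite{RWDL} is \eqref{eq:admm} with the $z$-step split in two. It first minimizes over $y$ with $w=w^k$, and then over $(w,v)$ with $y=y^{k+1}$. We denote by $u^k$ the signal that determines $x^k\in X$.

\begin{theorem}\label{thm:ratio}
Fix one of the three models and the weights $\omega_i$. There are constants $\rho_0$ and $C$ such that the following holds for all $\rho\ge\rho_0$. Start the scheme from the copies of any feasible $u^0$, with zero multipliers. Then the iterates are well defined, $J(u^k)$ converges to a limit $J_\infty\le J(u^0)+C/\rho$, and one of two cases occurs.
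\begin{enumerate}
\item[(a)] All variables and multipliers converge R-linearly, and $\lim u^k$ is a stationary point of \eqref{eq:model}.
\item[(b)] The model is the basic one, $\|u^k\|_2\to\infty$, and a subsequence of $u^k/\|u^k\|_2$ converges to a stationary point of $J$ on $\ker A$ with value $J_\infty$.
\end{enumerate}
\end{theorem}

In particular, (a) holds for the basic model whenever $J(u^0)+C/\rho$ is below the smallest ratio on $\ker A\setminus\{0\}$. This is the null space quantity studied in \cite{RWDL}.

\begin{proof}
In this proof, constants may depend on the data and the weights. In Steps 1--3 they do not depend on $\rho$ or $u^0$. Let $\mathcal C=\{z\in X:(w,v)\in Z\}$. On $\mathcal C$ we have $y=w$ and $\|y\|_2\ge\beta$.

\emph{Step 1: removing the singularity.} Let $U=\{\|y\|_2>\beta/2,\ \|w\|_2<2\|y\|_2\}$. Multiply $1/\|y\|_2$ by smooth cutoffs in $\|y\|_2/\beta$ and $\|w\|_2/\|y\|_2$. This gives a smooth $\psi(y,w)\ge0$ that equals $1/\|y\|_2$ on $U$ and vanishes unless $\|y\|_2\ge\beta/4$ and $\|w\|_2\le4\|y\|_2$. For each sign vector $\sigma$, the function $(\sigma^Tw)\psi$ has gradient $O(\sqrt n/\beta)$ and Hessian $O(\sqrt n/\beta^2)$. The maximum of these functions is $\|w\|_1\psi$. Hence
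\[
\tilde g=\|w\|_1\psi+I_Z
\]
is weakly convex with flat kinks, and it equals $g$ on $U$. The function $F=f+\tilde g$ is the ratio on $\mathcal C$, where it is bounded and Lipschitz.

\emph{Step 2: one iteration.} Let $\eta>0$ be small and $\rho$ large. Assume that $z^k\in U$ and
\begin{equation}\label{eq:ind}
\dist(z^k,\mathcal C)\le\eta,\qquad\|r^k\|\le\eta,\qquad\omega_1\|\lambda_y^k\|_2\le2\sqrt n/\beta .
\end{equation}
Let $\pi$ be the $y$-part of the point of $\mathcal C$ nearest to $z^k$. The $y$-step multiplies $x_y^k+\lambda_y^k/\rho$ by a factor of at least one. So $\|y^{k+1}\|_2\ge0.9\|\pi\|_2$, while $\|w^k\|_2\le1.1\|\pi\|_2$. The optimality condition of the $y$-step is
\begin{equation}\label{eq:ystep}
\omega_1\lambda_y^{k+1}=-\|w^k\|_1\,y^{k+1}/\|y^{k+1}\|_2^3 .
\end{equation}
Therefore the last bound in \eqref{eq:ind} holds at $k+1$, and $y^{k+1}-x_y^k=O(1/\rho)$.

The $(w,v)$-step is a soft shrinkage of size $O(1/\rho)$ followed by the projection onto $Z$. So $(w^{k+1},v^{k+1})$ is within $O(1/\rho)$ of the projection of the $(w,v)$-part of $x^k+\lambda^k/\rho$. In the same way, $(w^k,v^k)$ is within $O(1/\rho)$ of the projection of that part of $z^k+\lambda^k/\rho$. For $k\ge1$ this holds because $z^k+\lambda^k/\rho=x^{k-1}+\lambda^{k-1}/\rho$, and for $k=0$ it is trivial. We conclude that
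\begin{equation}\label{eq:small}
\|z^{k+1}-z^k\|\le C(\|r^k\|+1/\rho),
\end{equation}
so $z^{k+1}\in U$. The inclusion $\lambda^{k+1}\in\partial\tilde g(z^{k+1})$ fails only because \eqref{eq:ystep} contains $w^k$ in place of $w^{k+1}$. Thus \eqref{eq:incl} holds for $\tilde g$, with $L=O(\sqrt n/\beta^2)$.

\emph{Step 3: induction.} At $k=0$ we have $x^0=z^0\in\mathcal C$, so \eqref{eq:ind} holds. By \eqref{eq:small} and the nonexpansiveness of the projection onto $X$, we get $R_1=O(1/\rho)$. For large $\rho$, condition \eqref{eq:start} then holds with $j=1$, and $\Psi_1\le J(u^0)+O(1/\rho)$.

The proof of Proposition~\ref{prop:descent} is an induction on $k$, and its bounds on $R_k$ use only the steps up to the computation of $x^k$. As long as these steps satisfy \eqref{eq:incl}, we therefore have $\rho R_k^2\le32(\Psi_1-\inf F)\le C$ and $\dist(z^k,\mathcal C)\le HR_k$. For large $\rho$ this gives \eqref{eq:ind}, and Step 2 validates the next iteration. So the scheme generates an ADMM sequence for $(f,\tilde g)$, and \eqref{eq:descent}--\eqref{eq:compare} hold for all $k\ge1$. In particular, $\sum R_k^2<\infty$ and $J(u^k)\to\lim\Psi_k\le\Psi_1$.

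\emph{Step 4: the exponent is $\frac12$.} For the basic model this is due to Zeng, Yu, and Pong \cite{ZYP}. In general, fix $\bar p\in\mathcal C$ and let $\bar F=F(\bar p)$. The function
\[
G=\|w\|_1^2-\bar F^2\|w\|_2^2+I_{\mathcal C}=(F^2-\bar F^2)\|w\|_2^2
\]
is piecewise linear-quadratic, so it has exponent $\frac12$ at $\bar p$ \cite{LP18}. Let $p\in\mathcal C$ be near $\bar p$ with $F(p)>\bar F$. The product rule gives
\[
c\,(F(p)-\bar F)^{1/2}\le\dist(0,\partial G(p))\le C\big(\dist(0,\partial F(p))+F(p)-\bar F\big).
\]
The last term is absorbed on the left, which proves \eqref{eq:KL} with $\theta=\frac12$. The proof of Theorem~\ref{thm:main}(ii) applies to any ADMM sequence satisfying \eqref{eq:descent}--\eqref{eq:compare}. So (a) holds if $(z^k)$ has a cluster point.

\emph{Step 5: escape.} Otherwise $\|z^k\|\to\infty$. Then $\mathcal C$ is unbounded, so the model is the basic one. Write $p^k=(\pi^k,\pi^k)$. Since $\sum R_k^2<\infty$, we have $\|\pi^k\|_2=O(\sqrt k)$ and $\liminf\sqrt k\,R_k=0$. Hence $\|\pi^k\|_2R_k\to0$ along a subsequence. Scale invariance and \eqref{eq:compare} give
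\[
\dist\big(0,\ \partial J(\pi^k/\|\pi^k\|_2)+\operatorname{range}A^T\big)\le C\rho\,\|\pi^k\|_2R_k .
\]
On the unit sphere, $\partial J$ is bounded and has a closed graph. Any limit of $\pi^k/\|\pi^k\|_2$ along the subsequence is therefore a stationary point of $J$ on $\ker A$, with value $J_\infty$. Since $u^k-\pi^k\to0$, this proves (b).
\end{proof}

The threshold $\rho_0$ depends on $A$ through $H$ and $\delta$. The following bound involves only $n$ and $\beta$.

\begin{corollary}\label{cor:free}
There is an absolute constant $C$ with the following property. Start the basic scheme as in Theorem~\ref{thm:ratio}, with both penalties equal to $\rho\ge C\sqrt n/\beta^2$. Then
\[
\frac1K\sum_{k=1}^K(\rho R_k)^2\le C\Big(\frac{n^{3/2}}{\rho\beta^4}+\frac{\rho\sqrt n}{K}\Big)\qquad\text{for all }K\ge1 .
\]
\end{corollary}

\begin{proof}
Take $M$ and $L$ to be large absolute multiples of $\sqrt n/\beta$ and $\sqrt n/\beta^2$. We show by induction that $\|\lambda^k\|\le M$ and $\|r^k\|\le3M/\rho$. Here $x^k\in\mathcal C$, and $M/\rho$ is a small multiple of $\beta$. So, as in Step 2, $\|y^{k+1}\|_2\ge0.9\|u^k\|_2$ and $\|w^k\|_2\le1.1\|u^k\|_2$. By \eqref{eq:ystep} and the $w$-step, both parts of $\lambda^{k+1}$ have norm at most $2\sqrt n/\beta$. Hence $\|x^k-z^{k+1}\|\le2M/\rho$ and $z^{k+1}\in U$. Since $x^{k+1}$ is the projection of $z^{k+1}-\lambda^{k+1}/\rho$ onto $X$, we get $\|r^{k+1}\|\le3M/\rho$. Now apply Theorem~\ref{thm:floor} to $(f,\tilde g)$, using $F(x^1)\le\sqrt n$ and $\rho R_1=O(M)$.
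\end{proof}

\subsection{Other splittings}
Theorem~\ref{thm:main} applies at once to nonconvex quadratic programming.

\begin{corollary}
Let $f$ be any quadratic function plus $I_{\{Ax=b\}}$, and let $g$ be the indicator of a bounded polyhedron that meets $\{Ax=b\}$. From any starting pair, and for all sufficiently large $\rho$, the iteration \eqref{eq:admm} converges R-linearly to a stationary point and an associated multiplier.
\end{corollary}

Several other methods generate ADMM sequences in the sense of Definition~\ref{def:seq}. A constraint $B_1a_1+B_2a_2=c$ with injective $B_1$ and $B_2$ becomes $x=z$ under the substitution $x=B_1a_1$, $z=c-B_2a_2$. This preserves weak convexity and flat kinks, with a new $L$. If $f$ contains a smooth term, one may linearize that term at $z^k$ in the $x$-step, because the error is of the size allowed in \eqref{eq:incl}. The resulting method is the three-operator splitting of Davis and Yin \cite{DY}.

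\section{Algorithmic behaviors outside the hypotheses}\label{sec:cycles}

\subsection{Cycles of the $L_1/L_2$ scheme}
The rotation in the toy example also occurs for the ratio itself.

\begin{prop}\label{prop:cycle}
There are $2\times3$ systems $A_Nu=b_N$ with $\beta=1$, and penalties $\rho_N\to\infty$, with the following property. The basic scheme with both penalties equal to $\rho_N$ has a periodic orbit on which $u^k$ is not constant.
\end{prop}

These orbits have nonzero multipliers. They show that no bound on $\rho$ in terms of $n$ and $\beta$ alone excludes cycles.

\begin{proof}
Let $o=(1,1,0)/\sqrt2$, $m=(1,-1,0)/\sqrt2$, and $\nu=m\cos\alpha+e_3\sin\alpha$. Take the feasible line to be $o+\R\nu$. Put $\varepsilon=\sqrt2/\rho$ and $\sigma=\sin^2\alpha$, and use the scaled multipliers $a=\lambda_y/\rho$ and $c=\lambda_w/\rho$. The state $y=w=o$, $a=-\varepsilon o$, $c=\varepsilon o$ is a fixed point. Near it, the conditions $w_3=0$ and $\ip mc=0$ are preserved, and one iteration is given by
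\begin{align*}
t&=\tfrac12\ip\nu{y-a+w-c},& u&=o+t\nu,\\
a^+&=-\varepsilon\ip ow\,y^+/\|y^+\|^3,& y^+&=u+a-a^+,\\
c^+&=\varepsilon o/\|y^+\|+(c_3+u_3)e_3,& w^+&=u+c-c^+ .
\end{align*}
These equations define a map $\Phi$ that is smooth in the state and in $(\varepsilon,\alpha)$. At $\varepsilon=\alpha=0$, its derivative at the fixed point has the eigenvalue $1$ twice, and all other eigenvalues are $0$. So for small parameters, two eigenvalues are near $1$ and the rest are near $0$.

Let $\zeta\ne1$ be near $1$. The linearized equations show that an eigenvector for $\zeta$ has the form
\[
y=\frac{t\nu}{\zeta(1-\varepsilon)+\varepsilon},\qquad a=-\varepsilon y,\qquad w=\frac{t\cos\alpha}{\zeta}\,m,\qquad c=\frac{t\sin\alpha}{\zeta-1}\,e_3 .
\]
Substituting into the equation for $t$, we see that $\zeta$ is an eigenvalue exactly when
\[
\chi(\zeta,\varepsilon,\sigma):=\frac{1+\varepsilon}{1-\varepsilon+\varepsilon/\zeta}+1-\sigma-\frac{\sigma\zeta}{\zeta-1}-2\zeta=0 .
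\]
For $\zeta=e^{i\phi}$, $\varepsilon=\phi^2\varepsilon'$, and $\sigma=\phi^2\sigma'$, a Taylor expansion gives
\[
\phi^{-2}\operatorname{Re}\chi=\varepsilon'-\tfrac32\sigma'+1+O(\phi^2),\qquad\phi^{-1}\operatorname{Im}\chi=\sigma'-2+O(\phi^2),
\]
with the same bounds for the derivatives of the errors in $(\varepsilon',\sigma')$. For $\phi=2\pi/N$ and $N$ large, there is thus a zero with $(\varepsilon',\sigma')$ near $(2,2)$, at which $D_{(\varepsilon,\sigma)}\chi$ is invertible. At these parameters the two eigenvalues near $1$ are $e^{\pm i\phi}$, so they are simple. Differentiating $\chi(\zeta(\varepsilon,\sigma),\varepsilon,\sigma)=0$ shows that $(\varepsilon,\sigma)\mapsto\zeta$ is a local diffeomorphism.

Fix $N$. Choose coordinates in $\mathbb C\times\R^\ell$, smooth in the parameters, in which the fixed point is $0$ and the linear part of $\Phi$ is $\operatorname{diag}(\zeta,S)$. The spectral radius of $S$ is less than one. The function $s^{-1}(\Phi^N-\mathrm{id})(s,s\xi)$ of $s\in\R$ and $\xi\in\R^\ell$ extends smoothly to $s=0$, where it equals $(\zeta^N-1,(S^N-I)\xi)$. This has a nondegenerate zero in $(\varepsilon,\sigma,\xi)$. By the implicit function theorem, for small $s>0$ there are nearby parameters with an $N$-periodic orbit. Along it, $t_k=s\operatorname{Re}(c_0e^{ik\phi})+O(s^2)$ with $c_0\ne0$, so $u^k$ is not constant. Finally, $\rho=\sqrt2/\varepsilon\to\infty$ as $N\to\infty$.
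\end{proof}

\subsection{Curved kinks and concave kinks}
Neither flatness nor weak convexity can be dropped from Theorem~\ref{thm:main}(i).

For flatness, choose disjoint intervals around the points $t_j=2^{-j}$. Let $\varphi$ be smooth with compact support, and equal to $(t-t_j)\tan\alpha_j$ near each $t_j$. This is possible if $\alpha_j>0$ tends to zero fast enough. Let $h$ be bounded with a Lipschitz derivative, and equal to $-(t-t_j)^2/2$ near each $t_j$. The functions
\[
f(x)=h(x_1)+I_{\{x_2=0\}}(x),\qquad g(z)=|z_2-\varphi(z_1)|
\]
are weakly convex, so the subproblems are strongly convex for large $\rho$. Near $(t_j,0)$ they coincide with the toy example. This single problem therefore has orbits with $R_k\not\to0$, starting in a bounded set, for the penalties $\rho=1/\sin^2\alpha_j\to\infty$.

For weak convexity, we adapt an example from \cite{WYZ}. Take $f(x)=-|x|$ and $g(z)=2|z|$ on $\R$. For every $\rho>0$, the sequence $z^k=0$, $\lambda^k=(-1)^k$, $x^k=-2\lambda^k/\rho$ satisfies \eqref{eq:admm}.

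\section{Conclusions and future works}\label{sec:end}
For weakly convex problems and large penalties, flat kinks can replace the smooth block in the convergence theory of the ADMM. This gives linear convergence of the bounded runs of the $L_1/L_2$ schemes of \cite{RWDL} from feasible starts. Two limitations remain. First, the limit is a stationary point, and we do not claim that it is the sparsest solution. Second, Hoffman constants can be very large, and below the threshold we have only the average bounds of Theorem~\ref{thm:floor} and Corollary~\ref{cor:free}. The proof uses \eqref{eq:H} only for the faces that the iterates visit. It would be useful to estimate the corresponding constant along a typical trajectory for a random sensing matrix.

\appendix
\section{Appendix: proofs of the general results}
Here $C$ and $O(\cdot)$ involve absolute constants unless we say otherwise. Let $\gamma=L/\rho\le1/10$. Fix $k\ge1$ and put
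\[
d=z^{k+1}-z^k,\quad e=x^k-z^{k+1},\quad s=x^{k+1}-x^k,\quad q=r^{k+1}-r^k,\quad t_k=\|z^k-z^{k-1}\| .
\]
Definition~\ref{def:seq} gives
\begin{equation}\label{eq:id}
r^k=d+e,\quad s=r^{k+1}-e,\quad\lambda^{k+1}-\lambda^k=\rho e,\quad\mu^{k+1}-\mu^k=-\rho(e+q)=-\rho(r^{k+1}-d).
\end{equation}
For a parameter $\kappa$ to be chosen, define
\[
\mathcal L_k=f(x^k)+g(z^k)+\ip{\lambda^k}{r^k},\qquad\Psi_k=\mathcal L_k+\rho\Big(\kappa\|r^k\|^2+\frac{t_k^2}{16}\Big).
\]
The first lemma uses only weak convexity. It isolates the one term that can make $\Psi_k$ increase.

\begin{lemma}\label{lem:master}
The vectors $d,e,s,q,r^{k+1}$ are all $O(R_k)$. Moreover, there is an absolute constant $C_1\ge1$ such that, if $C_1\le\kappa\le1/(C_1\gamma)$, then
\begin{equation}\label{eq:master}
\Psi_{k+1}-\Psi_k\le\rho\Big(2\ip e{r^{k+1}}-\frac{R_k^2}{40}-\frac\kappa2\|q\|^2\Big).
\end{equation}
\end{lemma}

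\begin{proof}
By \eqref{eq:wc}, \eqref{eq:incl}, and \eqref{eq:id},
\begin{align}
\ip ed&\ge-\gamma\,(2\|d\|+t_k)\,\|d\|,\label{eq:mg}\\
-\ip{r^{k+1}-d}{s}&\ge-\gamma\,(\|s\|+\|r^k\|+\|r^{k+1}\|)\,\|s\| .\label{eq:mf}
\end{align}
Substituting $e=r^k-d$ in \eqref{eq:mg} gives $(1-2\gamma)\|d\|\le\|r^k\|+\gamma t_k$. Hence
\begin{equation}\label{eq:t}
t_{k+1}^2=\|d\|^2\le4\|r^k\|^2+t_k^2/2 ,
\end{equation}
and $d,e=O(R_k)$. Substituting $r^{k+1}=s+e$ in \eqref{eq:mf} gives $(1-2\gamma)\|s\|\le\|e-d\|+\gamma(\|r^k\|+\|e\|)$. This proves the first claim.

Now add \eqref{eq:mg} and \eqref{eq:mf}. The left sides sum to
\[
\ip ed-\ip{r^{k+1}-d}{r^{k+1}-e}=\ip{r^{k+1}}{r^k-r^{k+1}}=\tfrac12\big(\|r^k\|^2-\|r^{k+1}\|^2-\|q\|^2\big).
\]
Therefore
\begin{equation}\label{eq:res}
\|r^{k+1}\|^2\le\|r^k\|^2-\|q\|^2+C\gamma R_k^2 .
\end{equation}

Next, apply the first inequality in \eqref{eq:wc} at $x^{k+1}$ and at $z^{k+1}$. Using $\mu^{k+1}=-\lambda^{k+1}-\rho r^{k+1}$ and $d+r^{k+1}-s=r^k$, we obtain
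\begin{align*}
\mathcal L_{k+1}-\mathcal L_k&\le\ip{\mu^{k+1}}s+\ip{\lambda^{k+1}}{d+r^{k+1}}-\ip{\lambda^k}{r^k}+CLR_k^2\\
&=-\rho\ip{r^{k+1}}{r^{k+1}-e}+\rho\ip e{r^k}+CLR_k^2\\
&\le\rho\big(2\ip e{r^{k+1}}-\|r^k\|^2+C\|q\|R_k+C\gamma R_k^2\big).
\end{align*}
Together with \eqref{eq:t} and \eqref{eq:res}, this gives
\[
\frac{\Psi_{k+1}-\Psi_k}\rho\le2\ip e{r^{k+1}}-\frac34\|r^k\|^2-\frac{t_k^2}{32}-\kappa\|q\|^2+C\|q\|R_k+C(1+\kappa)\gamma R_k^2 .
\]
Since $C\|q\|R_k\le\frac\kappa2\|q\|^2+\frac{C^2}{2\kappa}R_k^2$, the inequality \eqref{eq:master} follows for large $C_1$.
\end{proof}

The second lemma is a form of the upper Lipschitz property of polyhedral maps, which goes back to Robinson \cite{Rob}.

\begin{lemma}\label{lem:face}
Let $g$ have flat kinks, $z\in\dom g$, and $p\in P_g(z)$. Then every $\xi\in\partial g(z)$ satisfies $\dist(\xi,\partial g(p))\le L\|z-p\|$.
\end{lemma}

\begin{proof}
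The directional derivative $g'(p;\cdot)$ is sublinear by weak convexity. It is linear on the tangent cone of each cell containing $p$, and it is $+\infty$ outside these cones. So it is proper and closed, and it is the support function of $\partial g(p)$. By separation, it suffices to show that
\begin{equation}\label{eq:dir}
\ip\xi v\le g'(p;v)+L\|z-p\|\,\|v\|\qquad\text{whenever }g'(p;v)<\infty .
\end{equation}

Take a cell containing $z$. Its smallest face containing $z$ has $z$ in its relative interior, and it also contains $p$. So the segment from $p$ to $z$ extends beyond $z$ within $\dom g$. Since $\dom g$ is convex and $v$ is a feasible direction at $p$, it follows that $v$ is feasible at $z$. Hence a single cell contains $z+\tau v$ for all small $\tau\ge0$, and this cell contains $p$. Let $g_i$ be the smooth function on this cell. Sublinearity gives
\[
\tau\ip{\nabla g_i(p)}v=g'(p;z-p+\tau v)-g'(p;z-p)\le\tau g'(p;v).
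\]
Also $\ip\xi v\le g'(z;v)=\ip{\nabla g_i(z)}v$. Since $\nabla g_i$ is $L$-Lipschitz, \eqref{eq:dir} follows.
\end{proof}

The third lemma takes the place of the usual Lipschitz bound on the multiplier step.

\begin{lemma}\label{lem:key}
Let $f$ and $g$ have flat kinks, and let $\|r^k\|\le\delta$. Then
\begin{align}
\ip e{r^{k+1}}&\le CH\|q\|R_k+C\gamma H^2R_k^2,\label{eq:key}\\
|\mathcal L_k-F(p^k)|&\le2\rho H\|r^k\|^2+CLH^2R_k^2,\label{eq:val}\\
\dist(0,\partial F(p^k))&\le\rho\|r^k\|+CLHR_k .\label{eq:slope}
\end{align}
\end{lemma}

\begin{proof}
Write $p=p^k$. The points $x^k,z^k,x^{k+1},z^{k+1}$ are all within $CHR_k$ of $p$. By \eqref{eq:incl} and Lemma~\ref{lem:face}, there are $\tilde\mu\in\partial f(p)$ and $\tilde\lambda\in\partial g(p)$ within $CLHR_k$ of $\mu^k$ and $\lambda^k$, respectively. Since $\mu^k+\lambda^k=-\rho r^k$, this proves \eqref{eq:slope}.

Thus the old multipliers are approximate subgradients at the \emph{same} point $p$. We compare them with the new multipliers by \eqref{eq:wc}:
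\[
\ip{\lambda^{k+1}-\lambda^k}{z^{k+1}-p}+\ip{\mu^{k+1}-\mu^k}{x^{k+1}-p}\ge-CLH^2R_k^2 .
\]
By \eqref{eq:id}, the left side equals $-\rho\ip e{r^{k+1}}-\rho\ip q{x^{k+1}-p}$. This proves \eqref{eq:key}.

Finally, use the first inequality in \eqref{eq:wc} at both ends of the segments $[p,x^k]$ and $[p,z^k]$. Up to errors $O(LH^2R_k^2)$, we have $f(x^k)=f(p)+\ip{\mu^k}{x^k-p}$ and $g(z^k)=g(p)+\ip{\lambda^k}{z^k-p}$. Hence
\[
\mathcal L_k=F(p)-\rho\ip{r^k}{x^k-p}+O(LH^2R_k^2).
\]
Since $\|x^k-p\|\le2H\|r^k\|$, this proves \eqref{eq:val}.
\end{proof}

We can now prove the results of Section~\ref{sec:theory}.

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Take $\kappa=C_2H^2$ with a large absolute constant $C_2\ge C_1$. Then take $C_0$ large in terms of $C_2$. Since $\gamma H^2\le1/C_0$, Lemma~\ref{lem:master} applies.

Suppose that $\|r^k\|\le\delta$. By \eqref{eq:key},
\[
2\ip e{r^{k+1}}\le\frac\kappa2\|q\|^2+C\Big(\frac{H^2}\kappa+\gamma H^2\Big)R_k^2\le\frac\kappa2\|q\|^2+\frac{R_k^2}{80},
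\]
so \eqref{eq:master} gives \eqref{eq:descent}. From \eqref{eq:val} and \eqref{eq:slope} we get \eqref{eq:compare}, with the stronger upper bound $\Psi_k-F(p^k)\le2C_2\rho H^2R_k^2$.

It remains to propagate the condition $\|r^k\|\le\delta$. If it holds at the indices $j,\dots,k$, then
\[
\tfrac\rho{32}R_k^2\le\Psi_k-\inf F\le\Psi_j-\inf F\le2C_2\Delta\le2C_2\rho\delta^2/C_0 .
\]
For large $C_0$, Lemma~\ref{lem:master} now gives $\|r^{k+1}\|\le CR_k\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that \eqref{eq:start} holds after a bounded number of steps. By \eqref{eq:incl},
\[
x^k=\prox_{f/\rho}\big(z^k-\lambda^k/\rho+O(\gamma\|r^k\|)\big),\qquad z^{k+1}=\prox_{g/\rho}\big(x^k+\lambda^k/\rho+O(\gamma t_{k+1})\big).
\]
These proximal maps are $2$-Lipschitz. As $\rho\to\infty$, they converge locally uniformly to the projections onto the closed convex sets $\dom f$ and $\dom g$. By induction, for each fixed $k$ the triple $(x^k,z^k,\lambda^k/\rho)$ converges, uniformly over the starting set. Its limit $(\hat x^k,\hat z^k,\hat\lambda^k)$ is the iterate of \eqref{eq:admm} for the indicators of the two domains, with penalty one and start $(z^0,0)$.

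For $k\ge1$, the points $\hat z^k+\hat\lambda^k$ follow the Douglas--Rachford map of the two domains, and their increments are $\hat r^k$. This map is firmly nonexpansive \cite{LM} and fixes every point of $\dom F$. Hence $\|\hat r^k\|$ is nonincreasing, $\sum\|\hat r^k\|^2$ is bounded uniformly over the starting set, and $\|\hat z^{k+1}-\hat z^k\|\le\|\hat r^k\|$. We can therefore choose one index $j$ with $H^2\hat R_j^2\le\delta^2/(4C_0)$ for all starts. For large $\rho$, the actual sequence has $H^2R_j^2\le\delta^2/(2C_0)$, and $F(p^j)$ is bounded independently of $\rho$. Increasing $\rho$ further gives \eqref{eq:start} and $\rho\ge C_0LH^2$. So \eqref{eq:descent} and \eqref{eq:compare} hold for $k\ge j$.

(i) The numbers $\Psi_k$ decrease and are bounded below by $\inf F$. Thus $\sum R_k^2<\infty$, $p^k-z^k\to0$, and $\dist(0,\partial F(p^k))\to0$. Cluster points are stationary because the graph of $\partial F$ is closed. The claim on boundedness follows from $F(p^k)\le\Psi_j$.

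(ii) We use the finite-length argument of \cite{ABS}, with constants that may now depend on the problem and on $\rho$. Since $F$ is continuous on its domain, \eqref{eq:compare} shows that $E_k:=\Psi_k-F(\bar p)$ decreases to zero. If $k$ is large and $z^k$ lies in a small ball around $\bar p$, then \eqref{eq:KL} and \eqref{eq:compare} give
\[
E_k\le\max\{F(p^k)-F(\bar p),0\}+CR_k^2\le CR_k^{1/\theta}.
\]
By concavity and \eqref{eq:descent}, it follows that
\begin{equation}\label{eq:len}
R_k\le C\big(E_k^{1-\theta}-E_{k+1}^{1-\theta}\big).
\end{equation}
This also holds when $E_k=0$, because then $R_k=0$.

Start at an index where $z^k$ is very close to $\bar p$ and $E_k$ is very small. Since $\|z^{k+1}-z^k\|\le CR_k$, summing \eqref{eq:len} shows that the sequence never leaves the ball and that $\sum R_k<\infty$. Thus $x^k$ and $z^k$ converge to $\bar p$. The multipliers converge because $\|\lambda^{k+1}-\lambda^k\|=\rho\|e\|\le CR_k$. The two inclusions follow from \eqref{eq:incl}. If $\theta=\frac12$, then $E_k\le CR_k^2\le C'(E_k-E_{k+1})$, so $E_k$ decays geometrically. By \eqref{eq:len}, so does $\sum_{i\ge k}R_i$.
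\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Take $\kappa=1/(C_1\gamma)$, which is admissible in Lemma~\ref{lem:master} when $\rho\ge C_1^2L$. Put $V_k=\Psi_k-2\ip{\lambda^k}{r^k}$. We have
\[
\ip{\lambda^{k+1}}{r^{k+1}}-\ip{\lambda^k}{r^k}=\rho\ip e{r^{k+1}}+\ip{\lambda^k}q ,
\]
so the first term in \eqref{eq:master} cancels:
\[
V_{k+1}-V_k\le-\frac\rho{40}R_k^2-\frac{\kappa\rho}2\|q\|^2+2M\|q\|\le-\frac\rho{40}R_k^2+\frac{2M^2}{\kappa\rho}.
\]
Moreover, $f(x^k)+g(z^k)-\ip{\lambda^k}{r^k}$ differs from $F(x^k)$ by at most $2M\|r^k\|\le\kappa\rho\|r^k\|^2+M^2/(\kappa\rho)$. Hence
\[
V_{K+1}\ge\inf F-\frac{M^2}{\kappa\rho},\qquad V_1\le F(x^1)+\frac{M^2}{\kappa\rho}+2\kappa\rho R_1^2 .
\]
Sum over $k=1,\dots,K$, multiply by $40\rho/K$, and use $\kappa=\rho/(C_1L)$.
\end{proof}

\end{document}
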